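# The Minimax Query Complexity of Quantum Monte Carlo Tree Search on Every Game Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum mean estimation makes each leaf evaluation in Monte Carlo tree search (MCTS) quadratically cheaper. We ask whether a quantum computer with one oracle per leaf can also shorten the search, and show that it essentially cannot. On every MAX-MIN tree with $L$ leaves, identifying an $\epsilon$-optimal move with confidence $1-\delta$ takes $(R+C\log(1/\delta))/\epsilon$ queries in the worst case, up to a factor $L^{o(1)}$ in the first term and a universal constant in the second. Here $R$ is the cost of optimal classical randomized pruning on the noiseless tree, and $C$ is the size of its largest certificate. The lower bound allows unlimited quantum memory and entanglement across leaves, and it extends to arbitrary leaf-dependent margins. On layered trees the bounds match up to logarithmic factors. For the complete binary tree at constant confidence, the complexity is $\widetilde\Theta(L^{0.7537\ldots}/\epsilon)$, whereas earlier bounds left the exponent between $1/2$ and $1$.

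## 1. Introduction

Monte Carlo tree search (MCTS) selects a move in a game by simulating outcomes at the leaves of a search tree. Its cost has two sources: the number of leaves inspected, and the number of simulations spent on each. In the fixed-confidence formulation of Kaufmann and Koolen (2017), the tree is given, the leaf means are unknown, and the recommended move must be $\epsilon$-optimal with probability $1-\delta$.

Hu, Hu and Zhou (2026) equipped every leaf with a quantum oracle. Their algorithm, QMCTS, reduces the cost of a leaf from the inverse square of its gap to the inverse gap. Their lower bound counts only the leaves that can overturn the decision. The two bounds can be far apart. On the complete binary tree with $L$ leaves, their worst-case values are about $L/\epsilon$ and at most $\sqrt L/\epsilon$. Hu et al. attribute the difference to the work of finding the relevant leaves, and they leave it open. The question is therefore: *what does a quantum algorithm pay to find the leaves that matter?*

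We show that, on every tree, it pays essentially the classical price. Proving this meets three obstacles.

- **Weak Queries.** An algorithm can visit every leaf briefly without learning the value of any of them. There is no evident moment at which it reads a leaf.
- **Entanglement Across Leaves.** Weak signals from different leaves can be added coherently. For some Boolean problems this gives a further quadratic speedup (Section 4.2), so the proof must use the MAX-MIN structure.
- **Irregular Trees.** Optimal classical pruning need not be depth-first (Vereshchagin 1998), and we have no formula for its cost. The quantum algorithm must be converted into a classical one without knowing a hard input distribution.

Our contributions are as follows.

- We prove a lower bound of $\Omega\big((R/L^{o(1)}+C\log(1/\delta))/\epsilon\big)$ on every tree, with no assumption on depth, balance or branching. This is the main result. A version with leaf-dependent margins holds for the problem of deciding who wins.
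- We give an algorithm with cost $O\big((R\log^2L+C\log(1/\delta))/\epsilon\big)$. This closes the gap of Hu et al. in the worst case over leaf means, up to a subpolynomial factor.
- We sharpen the lower bound on layered trees, so that only logarithmic factors remain.

Our work is related to two lines of research.

**Quantum Bandits and Tree Search.** Lower bounds with one oracle per arm or leaf have been obtained by perturbing one arm, or one small block of leaves, at a time (Liu et al. 2026, Hu et al. 2026). On trees this method gives only the certificate term. A stronger oracle that addresses all leaves in superposition at unit cost does accelerate search (Cleve et al. 2008, Ambainis et al. 2010, Wang et al. 2021, Raat et al. 2026). Our lower bound shows that this extra access is necessary for a polynomial gain. Ambainis et al. (2026) prove tight bounds for two-level AND-OR trees under a different restriction, in which addressing is coherent but the quantum memory is periodically discarded.

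**Randomized Decision Trees.** Saks and Wigderson (1986) determined $R$ for complete trees, and Santha (1995) extended their bound to bounded error. Our proof builds on the sabotage complexity of Ben-David and Kothari (2016) and its composition property, in the sensitive-bit form given by Sanyal (2024). Ben-David and Kothari asked whether sabotage complexity and randomized complexity agree for total functions, and Sanyal proved that they do for the complete binary tree. One step of our proof shows that they agree up to $L^{o(1)}$ on every tree.

## 2. Quantum Monte Carlo Tree Search

We first specify the algorithms under study, and then define the search problem and the classical quantities that govern it.

### 2.1. Preliminaries on the Oracle Model

Each leaf $\ell$ has an unknown mean $\mu_\ell\in(0,1)$ and a unitary oracle $U_\ell$ with
$$U_\ell|0\rangle=\sqrt{1-\mu_\ell}\,|0\rangle+\sqrt{\mu_\ell}\,|1\rangle .$$

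**Definition 1 (Quantum algorithm).** An algorithm keeps a quantum memory and a classical record. In each step it performs an arbitrary oracle-independent operation and measurement, chosen according to the record, and appends the outcome to the record. The record then tells it either to stop or to query a leaf $\ell$. A query applies $U_\ell$, $U_\ell^\dagger$, or a controlled version of either, to the memory.

This is the model of Hu et al. (2026), in which each call is charged to one leaf. The memory is unlimited and may stay coherent throughout. We write $N_\ell$ for the number of queries to $\ell$, and $\tau=\sum_\ell N_\ell$.

### 2.2. Problem Formulation

Let $\mathcal T$ be a tree with root $s_0$ and $L\ge2$ leaves. Each internal node is labeled MAX or MIN and has at least two children. Labels need not alternate. The value $V_s$ of a node is its mean if it is a leaf, and otherwise the maximum or minimum of its children's values. We consider two problems.

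- **Move identification.** The root is a MAX node. The algorithm must return a child $\widehat s$ of the root with $\mathbb P(V_{s_0}-V_{\widehat s}\le\epsilon)\ge1-\delta$.
- **Thresholding** (compare Nameki et al. 2026). Margins $\Delta_\ell\in(0,1/8]$ are given, with the promise that $|\mu_\ell-1/2|\ge\Delta_\ell$. The algorithm must decide whether $V_{s_0}>1/2$, with error at most $\delta$.

Let $Q(\mathcal T,\epsilon,\delta)$ and $Q^{\rm thr}(\mathcal T,\Delta,\delta)$ be the respective infima, over correct algorithms, of the worst-case value of $\mathbb E[\tau]$. Throughout, $\epsilon\le1/16$ and $\delta\le1/8$, and all implied constants are universal.

When the leaves carry bits $x_\ell$, each node $v$ computes a Boolean formula $f_v(x)$. A leaf $j$ is *sensitive* at $x$ if the input $x^{\oplus j}$, obtained by flipping bit $j$, gives the formula a different value. An internal node is sensitive if flipping its value has this effect.

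**Definition 2 (Pruning and certificate costs).** Suppose that reading $x_\ell$ has price $c_\ell>0$.

1. $R_c$ is the least worst-case expected price of a classical randomized decision tree that always computes $f_{s_0}$ correctly.
2. A *$b$-certificate* is a minimal set $P$ of leaves such that setting them all to $b$ forces $f_{s_0}=b$. $C_c$ is the largest price of a 0-certificate or a 1-certificate.

We write $R$ and $C$ when all prices equal one.

Every leaf of a $b$-certificate $P$ is sensitive at the input that equals $b$ on $P$ and $1-b$ elsewhere. Hence $C_c\le R_c$. By induction on the tree, the largest sizes of 0- and 1-certificates have product at least $L$. Thus $\sqrt L\le C\le R\le L$.

## 3. Quantum Algorithm and Query Complexity Analysis

We first describe an algorithm whose search is entirely classical. We then show that no quantum algorithm does substantially better.

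### 3.1. Quantum Algorithm Design

The only quantum subroutine is mean estimation.

**Lemma 1 (Brassard et al. 2002, Kothari and O'Donnell 2023).** *For $\alpha\in(0,1)$ and $\zeta\in(0,1/2]$, a procedure $\mathrm{QMC}(U_\ell,\alpha,\zeta)$ makes $O(\alpha^{-1}\log(1/\zeta))$ queries and estimates $\mu_\ell$ within $\alpha$ with probability at least $1-\zeta$.*

The algorithm searches at constant confidence, and uses high confidence only to check the resulting certificates. The search is the standard reduction of minimax evaluation to threshold tests.

Put $\gamma=\epsilon/8$. Let $\widehat\mu_\ell$ be the output of $\mathrm{QMC}(U_\ell,\gamma/2,1/(20L))$, rounded to the nearest multiple of $\gamma$. It is computed when first needed and then stored. The procedure $\mathrm{Test}(t)$ runs an optimal decision tree from Definition 2 on the bits $\mathbf 1\{\widehat\mu_\ell\ge t\}$. It returns the Boolean root value and a certificate among the leaves it has read.

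**Algorithm 1 (Search and Verify).** Repeat the following attempt, with fresh estimates, until a move is returned.

1. If $L\epsilon<1$, apply $\mathrm{QMC}(U_\ell,L\epsilon,1/(20L))$ to every leaf, and let $v$ be the root value of these estimates. Otherwise set $v=1/2$.
2. Bisect the multiples of $\gamma$ in $[v-3L\epsilon,v+3L\epsilon]$ to find $t$ with $\mathrm{Test}(t)=1$ and $\mathrm{Test}(t+\gamma)=0$. Let $P_1$ and $P_0$ be the two certificates. If there is no such $t$, end the attempt.
3. Compute $\widetilde\mu_\ell=\mathrm{QMC}(U_\ell,\gamma,\delta/(2L))$ for $\ell\in P_1\cup P_0$.
4. If $\widetilde\mu_\ell\ge t-2\gamma$ on $P_1$ and $\widetilde\mu_\ell\le t+2\gamma$ on $P_0$, return the root move whose subtree contains $P_1$.

### 3.2. Query Complexity Analysis

We begin with the upper bounds, proved in Appendix EC.1. For thresholding, the prices are always $c_\ell=1/\Delta_\ell$.

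**Theorem 1.** *Algorithm 1 returns an $\epsilon$-optimal move with probability at least $1-\delta$, and*
$$\mathbb E[\tau]=O\!\left(\frac{R\log^2L+C\log(1/\delta)}{\epsilon}\right).$$
*Moreover, $Q^{\rm thr}(\mathcal T,\Delta,\delta)=O(R_c\log L+C_c\log(1/\delta))$.*

For the lower bounds, let $K$ be a sufficiently large universal constant and define
$$\Phi(L)=\exp\!\Big(K(\log L)^{2/3}(\log\log 16L)^{1/3}\Big)=L^{o(1)} .$$

**Theorem 2.** *For every tree with at most $L$ leaves and every vector of margins,*
$$Q^{\rm thr}(\mathcal T,\Delta,\delta)=\Omega\!\left(\frac{R_c}{\Phi(L)}+C_c\log\frac1\delta\right).$$

Theorem 2 yields the complexity of move identification. Both theorems are proved in Appendix EC.2.

**Theorem 3.** *For every game tree,*
$$\Omega\!\left(\frac{R/\Phi(L)+C\log(1/\delta)}{\epsilon}\right)\le Q(\mathcal T,\epsilon,\delta)\le O\!\left(\frac{R\log^2L+C\log(1/\delta)}{\epsilon}\right).$$

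Since $R\ge\sqrt L$, the complexity at constant confidence is $R^{1\pm o(1)}/\epsilon$, uniformly over all trees and all $\epsilon$.

Call a tree *layered* if its labels alternate, all its leaves have the same depth, and nodes on the same level have the same number of children. Appendix EC.3 proves a sharper bound for such trees.

**Theorem 4.** *On a layered tree of depth $d$, Theorem 3 holds with $\Phi(L)$ replaced by $d\le\log_2L$.*

**Technical Novelty.** We call a leaf *exposed* once it has received a small fixed fraction of the queries needed to estimate it. A correct algorithm must expose each sensitive leaf with constant probability. A classical simulator can guess the value of a leaf until it is exposed, but each wrong guess disturbs the simulation, and a large tree produces too many wrong guesses.

We therefore cut the tree into pieces that consist of few paths. Within a piece, a cheap random sample reduces the input to one with few wrong guesses. The simulation then gives a classical procedure that finds sensitive leaves. The loss from the exposure threshold is paid once, at the leaves, and does not compound across pieces.

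It remains to pass from finding sensitive leaves to evaluating the tree. If evaluation were much harder, the procedure could not tell the values of certain subtrees. It could then prune nothing around them, and would have to pay for all the neighboring subtrees. That payment is enough to evaluate those subtrees recursively.

## 4. Examples

### 4.1. Complete Trees

On the complete alternating binary tree, $C=\Theta(\sqrt L)$ and $R=\Theta(L^{\alpha})$, where $\alpha=\log_2\frac{1+\sqrt{33}}4=0.7537\ldots$ (Saks and Wigderson 1986). Theorem 4 gives
$$Q(\mathcal T,\epsilon,\delta)=\frac{\widetilde\Theta(L^{\alpha})+\Theta(\sqrt L\log(1/\delta))}{\epsilon}.$$
The search term dominates until $\log(1/\delta)$ reaches about $L^{0.25}$.

The worst-case guarantee of QMCTS is $\widetilde O(L/\epsilon)$. The lower bound of Hu et al. never exceeds $O(C\log(1/\delta)/\epsilon)$. Indeed, their blocks are disjoint and of bounded size, and each must meet one of the two certificates that fix the root value. At constant confidence, both earlier bounds are thus polynomially far from the worst-case complexity.

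### 4.2. Why the Tree Structure Is Needed

Take $n$ leaves with common margin $\Delta\le1/(8\sqrt n)$, where $n$ is a perfect square. The task is to decide whether $\sum_\ell(2x_\ell-1)$ equals $\sqrt n$ or $-\sqrt n$. It is well known that a classical decision tree needs $\Omega(n)$ reads.

Let $U_\ell$ be the rotation by $\pi/4+(2x_\ell-1)w/2$, where $w=\arcsin 2\Delta$. These are the oracles used in our lower bound. Start one qubit at angle $\pi/4$, and apply every oracle $t=\lceil1/(w\sqrt n)\rceil$ times, undoing the known rotation by $\pi/4$ after each call. Measurement gives 1 with probability $(1\pm\sin(tw\sqrt n))/2$, so it reveals the answer with probability above $0.9$. The cost is $O(\sqrt n/\Delta)$, far below $n/\Delta$. The conversion behind Theorem 2 is therefore impossible for general promise problems.

## 5. Conclusion and Limitations

With one oracle per leaf, the best quantum strategy in the worst case is essentially to prune classically, estimate leaves by quantum mean estimation, and verify a certificate.

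Three limitations remain. First, the loss on general trees is $\Phi(L)$, and we do not know whether it can be made polylogarithmic. Second, the bounds are worst-case for each tree, or for each tree and known margin vector. They do not describe adaptation to unknown gaps. Third, we count only queries, and do not address the time needed to compute an optimal pruning strategy for an irregular tree.

# Appendix

## EC.1. Proof of Theorem 1

Attempts are independent and identically distributed. Within an attempt, we may regard all the $\widehat\mu_\ell$ as drawn in advance and charge only for those that are used. Since the root is a MAX node, minimality implies that $P_1$ is a 1-certificate of a single root move $\widehat s$.

If the estimates in Step 3 are accurate and the attempt accepts, then $V_{\widehat s}\ge t-3\gamma$ and $V_{s_0}\le t+3\gamma$. As $6\gamma<\epsilon$, an attempt returns a bad move with probability at most $\delta/2$.

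All estimates in an attempt are accurate with probability at least $9/10-\delta/2\ge1/2$. The root value is 1-Lipschitz in the maximum norm, so the root value of $\widehat\mu$ is then a multiple of $\gamma$ within $2L\epsilon$ of $v$. Step 2 finds it and Step 4 accepts. Hence the overall error is at most $\delta$, and the expected number of attempts is at most two.

Step 1 costs $O(\epsilon^{-1}\log L)$. Step 2 makes $O(\log L)$ tests. Each reads at most $R$ leaves in conditional expectation, at a cost of $O(\epsilon^{-1}\log L)$ per leaf. Step 3 costs $O(C\epsilon^{-1}\log(L/\delta))$. Wald's identity and $C\le R$ give the first bound.

For thresholding, an attempt runs the optimal priced decision tree. It obtains each bit by comparing $\mathrm{QMC}(U_\ell,\Delta_\ell/2,1/(20L))$ with $1/2$. It then re-estimates each leaf of the certificate with failure probability $\delta/(2L)$, and accepts if no bit changes. The same analysis applies. ∎

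## EC.2. Query Complexity Lower Bound

The *neutral* value of a non-root node is 0 if its parent is MAX and 1 if its parent is MIN. A non-neutral child determines the value of its parent. A node is sensitive exactly when its siblings, and the siblings of all its ancestors, are neutral.

A *bottom gate* is an internal node whose children are all leaves. The *frontier* of a set $H$ of internal nodes consists of the children of its members that are not in $H$. An *antichain* is a set of nodes with disjoint subtrees.

### EC.2.1. Exposure and Locators

Put $w_\ell=\arcsin(2\Delta_\ell)\le3\Delta_\ell$. We encode a bit $x_\ell$ by the real rotation through $\pi/4+(2x_\ell-1)w_\ell/2$. Its mean is $1/2+(2x_\ell-1)\Delta_\ell$, so a thresholding algorithm computes $f_{s_0}(x)$. The two oracles for a leaf differ by at most $3\Delta_\ell$ in operator norm, as do their inverses and controlled versions.

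A *schedule* $\mathbf x=(x_{\ell,t})$ answers the $t$-th query to $\ell$ with the oracle for the bit $x_{\ell,t}$. An ordinary input is a constant schedule. The next lemma is a form of the hybrid argument of Bennett et al. (1997).

**Lemma EC.1.** *If an algorithm stops almost surely under schedules $\mathbf x$ and $\mathbf x'$, the total variation distance between its two record distributions is at most*
$$\sum_{(\ell,t):\,x_{\ell,t}\ne x'_{\ell,t}}3\Delta_\ell\,\mathbb P_{\mathbf x}(N_\ell\ge t).$$

*Proof.* The record determines the pair $(\ell,t)$ of each query. A step is therefore a channel, $\mathcal E$ or $\mathcal E'$, on the joint state of record and memory. Let $\rho_n,\rho_n'$ be the states after $n$ steps. The trace distance $D$ satisfies
$$D(\rho_{n+1},\rho'_{n+1})\le D(\rho_n,\rho_n')+D(\mathcal E\rho_n,\mathcal E'\rho_n).$$
In the last term, a record contributes only if it selects a pair $(\ell,t)$ at which the schedules differ. It then contributes at most $3\Delta_\ell$ times its probability under $\mathbf x$. Sum over $n$. ∎

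Fix an integer $k\ge2$, to be chosen later, and set
$$\eta=\frac1{4k^2},\qquad m_\ell=\Big\lceil\frac{\eta}{3\Delta_\ell}\Big\rceil .$$
A quantum algorithm *exposes* $\ell$ when it selects $\ell$ for the $m_\ell$-th time. By Lemma EC.1, changing the answers to the first $m_\ell-1$ queries to $\ell$ changes the record by at most $\eta$ in total variation.

Consider the schedule that follows $x$, except that bit $j$ is flipped from the $m_j$-th query to $j$ onward. Its run agrees with the run on $x$ until $j$ is exposed, and is within $\eta$ of the run on $x^{\oplus j}$. Hence, for algorithms with boundedly many queries,
$$|\mathbb P_x(j\text{ exposed})-\mathbb P_{x^{\oplus j}}(j\text{ exposed})|\le\eta, \tag{1}$$
$$\mathrm{TV}(\mathbb P_x,\mathbb P_{x^{\oplus j}})\le\eta+\mathbb P_x(j\text{ exposed}). \tag{2}$$

We also use a classical model, consisting of randomized decision trees with prices. There, cost means price, a leaf is exposed when it is read, and the left side of (1) is zero.

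**Definition EC.1.** A *locator* for a node $v$ is an algorithm on the leaves below $v$ that, on every input, exposes each sensitive leaf of $f_v$ with probability at least $1/2$. Its budget is a hard limit on its cost. The least budget is denoted $S(v)$ in the quantum model and $Z(v)$ in the classical model.

For a leaf, $S(\ell)=m_\ell$ and $Z(\ell)$ is its price.

Take a thresholding algorithm with worst-case expected cost $Q$, and stop it before it exceeds $16Q$ queries. Its error is at most $3/16$. For sensitive $j$, the left side of (2) is then at least $5/8$, so the stopped algorithm is a locator. Therefore
$$S(s_0)\le16\,Q^{\rm thr}(\mathcal T,\Delta,\delta). \tag{3}$$

### EC.2.2. Hard Distributions and Direct Sums

The two lemmas below adapt the direct-sum method for sabotage complexity (Ben-David and Kothari 2016). They hold in both models, with $Z$ in place of $S$ in the classical one.

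**Lemma EC.2.** *For each node $v$ and bit $b$, there is a distribution $\nu_v^b$ on pairs $(y,j)$, with $f_v(y)=b$ and $j$ sensitive at $y$, such that every bounded-cost algorithm run on $y$ satisfies*
$$\mathbb E[T_j]\ge\frac{S(v)}5\,\mathbb P(j\text{ exposed}).$$
*Here $T_j$ is the cost up to and including the exposure of $j$, or the total cost if $j$ is not exposed.*

*Proof.* To each algorithm associate the vector, indexed by the admissible pairs, with entries
$$\tfrac15S(v)\,\mathbb P_y(j\text{ exposed})-\mathbb E_y[T_j].$$
These vectors form a convex set. If the set misses the open positive orthant, a separating hyperplane has a nonnegative normal. Normalizing it gives $\nu_v^b$.

Otherwise some algorithm has all entries positive. Repeat it independently. For every admissible pair, Wald's identity shows that the expected cost until a repetition exposes $j$ is less than $S(v)/5$. With budget $4S(v)/5$, the repeated algorithm therefore exposes $j$ with probability at least $3/4$.

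Every sensitive pair of value $1-b$ has the form $(y^{\oplus j},j)$ with $(y,j)$ admissible. By (1), its exposure probability is at least $3/4-\eta\ge1/2$. We have built a locator with budget below $S(v)$, a contradiction. ∎

**Lemma EC.3.** *Let $v$ be a node.*

*(a) If the members of an antichain $A$ are all sensitive for $f_v$ at one input, then $\sum_{u\in A}S(u)\le10S(v)$.*

*(b) If $A$ is the frontier of a downward path of internal nodes in the subtree of $v$, then $\sum_{u\in A}S(u)\le20S(v)$.*

*Proof.* (a) Let $b_u$ be the value of $u$ at the given input. Independently for $u\in A$, draw $(y_u,j_u)\sim\nu_u^{b_u}$ and place $y_u$ below $u$. Each $j_u$ is sensitive for $f_v$, so an optimal locator exposes it with probability at least $1/2$. With the other pairs fixed, this locator is an algorithm on the subtree of $u$. By Lemma EC.2, its expected cost there is at least $S(u)/10$. Sum over $u$.

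(b) Let $t$ be the lowest MAX node of the path, if there is one. Give neutral values to the frontier of the path from $v$ to $t$. Every member of $A$ with a MAX parent is then sensitive, so (a) applies to these members. Treat the members with MIN parents symmetrically. ∎

### EC.2.3. Classical Simulation of a Quantum Locator

**Lemma EC.4.** *Let $H$ be a connected set of internal nodes with top node $v$, and let $u_1,\dots,u_n$ be its frontier. Write $f_v=g(f_{u_1},\dots,f_{u_n})$, where $g$ is the formula with gates $H$. Give coordinate $i$ of $g$ the price $S(u_i)$. If $g$ has at most $k$ bottom gates, then $Z(g)\le1200\,S(v)$.*

*Proof.* Partition $H$ into at most $k$ downward paths. Assign each coordinate to the path that contains its parent. Order the coordinates of each path from top to bottom, breaking ties arbitrarily. By Lemma EC.3(b), the total price is at most $20kS(v)$. We construct a classical locator for $g$, and fix its input $z$.

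*Step 1: making the input sparse.* Read each coordinate independently with probability $1/k$. The expected price is at most $20S(v)$. On each path with a sampled non-neutral coordinate, take the first such coordinate and overwrite all later coordinates of that path with their neutral values. Call the result $z'$. The algorithm knows which coordinates are overwritten.

The chosen coordinate of a path determines its parent and is never overwritten. All the coordinates overwritten on that path lie below this parent. Treating one path at a time, we obtain $g(z')=g(z)$.

Suppose that $i$ is sensitive at $z$ and is not sampled. The same coordinates would be overwritten on the input $z^{\oplus i}$, whose value would also be preserved. Thus $i$ is not overwritten, and it is sensitive at $z'$.

Let $J$ be the number of non-neutral coordinates of $z'$. The contribution of each path is dominated by a geometric variable of mean $k$, so $\mathbb E[J]\le k^2$.

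*Step 2: simulation.* Let $b_i$ be the neutral value of $u_i$, and draw $(y_i,j_i)\sim\nu_{u_i}^{b_i}$ independently. Simulate an optimal quantum locator for $v$ by tracking its state and sampling its measurement outcomes. Answer its queries from $y=(y_1,\dots,y_n)$, with one exception. When $j_i$ is exposed, find $z_i'$, reading $z_i$ unless it was overwritten. If $z'_i\ne b_i$, flip bit $j_i$ for this query and all later ones.

*Success probability.* Fix the sample and the pairs. Let $x$ be $y$ with $j_i$ flipped whenever $z_i'\ne b_i$, so that $f_{u_i}(x)=z_i'$ for all $i$. The simulation follows a fixed schedule that differs from $x$ only at $J$ leaves, and only before their exposure. It is therefore within $J\eta$ of the run on $x$.

If $i$ is sensitive at $z$ and not sampled, then $j_i$ is sensitive at $x$. Hence $z_i$ is read with probability at least $1/2-J\eta$. If $i$ is sampled, it has been read already. On averaging, each sensitive coordinate is read with probability at least $1/2-k^2\eta=1/4$.

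*Price.* Fix $i$, the sample, and all pairs except $(y_i,j_i)$. Until $j_i$ is exposed, the simulation coincides with the run on $y_i$ of a quantum algorithm that does not depend on $(y_i,j_i)$. This algorithm supplies the other subtrees' oracles itself. Lemma EC.2 gives
$$S(u_i)\,\mathbb P(j_i\text{ exposed})\le5\,\mathbb E[\text{simulated queries below }u_i].$$
Summing over $i$, Step 2 has expected price at most $5S(v)$.

The total expected price is at most $25S(v)$. With budget $200S(v)$, each sensitive coordinate is still read with probability at least $1/8$. Six independent repetitions give a locator. ∎

### EC.2.4. From Locating to Evaluating

This subsection is classical. For a priced formula $g$, let $B(g)$ be the least budget with which a randomized decision tree computes $g$ with error at most $1/3$. Let $\Lambda=K_0\log L$, where $K_0$ is a sufficiently large universal constant.

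**Lemma EC.5.** *Let $q\ge2$ and $h\ge0$ be integers. If a priced MAX-MIN formula $g$ has at most $L$ leaves and fewer than $q^h$ bottom gates, then $B(g)\le q^3\Lambda^hZ(g)$.*

*Proof.* We use induction on $h$. For $h=0$, the formula is a leaf and $B=Z$. Let $h\ge1$ and write $Z=Z(g)$.

Call a node *large* if its subtree has at least $q^{h-1}$ bottom gates. Large nodes are internal, and an antichain contains fewer than $q$ of them. The induction hypothesis applies to every node that is not large.

Call a node $u$ *opaque* if there are distributions $\pi_u^0,\pi_u^1$ on its 0-inputs and 1-inputs under which the acceptance probabilities of every decision tree with budget $Z$ differ by at most $1/(4q)$.

If $u$ is not opaque, apply the minimax theorem to the game between these decision trees and pairs consisting of a 0-input and a 1-input. It gives one randomized tree whose acceptance probability on every 1-input exceeds that on every 0-input by at least $1/(4q)$. Estimating this probability by repetition shows that
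$$B(u)=O(q^2Z)\quad\text{if }u\text{ is not opaque}. \tag{4}$$

Let $H$ be the set of nodes that are large and opaque and whose ancestors are all large and opaque. If $H$ is empty, the lemma follows from (4) or from the induction hypothesis. Otherwise let $F$ be the frontier of $H$. We will show that
$$\sum_{u\in F}Z(u)\le420Z. \tag{5}$$
Given (5), evaluate every member of $F$ with error $1/(3L)$. Fewer than $q$ members are large, and those are not opaque. Therefore
$$B(g)\le O(\log L)\big(q\cdot O(q^2Z)+q^3\Lambda^{h-1}\cdot420Z\big)\le q^3\Lambda^hZ .$$

To prove (5), let $M$ be the set of nodes of $H$ with no child in $H$, so that $|M|<q$. Let $A$ be the set of members of $F$ whose parent is not in $M$. Then $g$ is a formula $g'$ in the values of $A\cup M$, with gates $H\setminus M$. We need two claims.

*Claim 1. Let $E\subseteq M$, and fix values $a_u$ for the nodes $u\in(A\cup M)\setminus E$. Let $I$ be a set of these nodes such that each $u\in I$ is sensitive in $g'$ under some assignment $e^u$ to $E$. Then $\sum_{u\in I}Z(u)\le20Z$.*

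Draw $(y_u,j_u)\sim\nu_u^{a_u}$ for $u\in(A\cup M)\setminus E$. Draw the input below each $t\in E$ from $\pi_t^0$. All draws are independent. Run an optimal locator for $g$, and fix $u\in I$.

If the inputs below $E$ were instead drawn from $\pi_t^{e^u_t}$, then $j_u$ would be sensitive and would be read with probability at least $1/2$. Change these distributions one node $t$ at a time. With everything else fixed, running the locator and accepting when it reads $j_u$ is a decision tree for $t$ with budget $Z$. By opacity, each change alters the probability by at most $1/(4q)$.

Thus, under the original distribution, which does not depend on $u$, the leaf $j_u$ is read with probability at least $1/4$. By Lemma EC.2, the expected price below $u$ is at least $Z(u)/20$. Summing proves Claim 1.

*Claim 2. Suppose that a set $E$ of leaves of a formula contains a child of every bottom gate, and that all other leaves are neutral. Then each leaf outside $E$ is sensitive under some assignment to $E$.*

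Every gate has a child that is a gate or a member of $E$. By induction, setting all members of $E$ below a gate to $b$ gives that gate the value $b$. For a given leaf, we can therefore make all siblings along its path to the root neutral. This proves Claim 2.

Every bottom gate of $g'$ has a child in $M$. The two claims, with $E=M$, give $\sum_{u\in A}Z(u)\le20Z$.

Next we show that $\sum_{t\in M}Z(t)\le40Z$. If $|M|=1$, this follows from Lemma EC.3(a). Otherwise fix $A$ at its neutral values, delete it, and contract the gates left with one child. The result is a formula on $M$ whose gates have at least two children. Split $M$ into two sets, each containing a child of every bottom gate of this formula. Apply the two claims with each set in turn as $E$, giving the other set its neutral values in the contracted formula. Each set contributes at most $20Z$.

Finally, by Lemma EC.3(a), the children of each $t\in M$ contribute at most $10Z(t)$. These children and $A$ make up $F$, which proves (5). ∎

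With $q=\lceil\exp\sqrt{\log L\,\log\Lambda}\rceil$, the lemma gives $B\le L^{o(1)}Z$ on every tree. By Sanyal (2024, Lemma 3.1), $Z$ at unit prices is sabotage complexity up to a constant factor. This is the comparison mentioned in the introduction.

### EC.2.5. The Search Term in Theorem 2

Give the leaves of $\mathcal T$ the prices $c_\ell=1/\Delta_\ell$, and put $\Gamma=q^3\Lambda^{2+\log_qk}$. We claim that every node $v$ with at most $k^r$ leaves satisfies
$$B(v)\le12k^2\,\Gamma^r\,S(v). \tag{6}$$

For a leaf, $B(\ell)=1/\Delta_\ell\le3m_\ell/\eta=12k^2S(\ell)$.

Now let $v$ be internal, with $n_v\le k^r$ leaves. Let $H$ consist of the internal nodes of its subtree that have more than $n_v/k$ leaves. The formula $g$ with gates $H$ has fewer than $k$ bottom gates, and each frontier node $u_i$ has at most $k^{r-1}$ leaves. With prices $S(u_i)$, Lemmas EC.4 and EC.5 give
$$B(g)\le1200\,q^3\Lambda^{1+\log_qk}S(v).$$
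Reduce the error of this decision tree to $1/6$, and answer each of its reads by evaluating $u_i$ with error $1/(6L)$. By induction on $r$, such an evaluation has price $O(\log L)\cdot12k^2\Gamma^{r-1}S(u_i)$. This proves (6) when $K_0$ is large enough.

Put $\lambda=\log\log16L$, and choose
$$k=\big\lceil\exp\big((\log L)^{2/3}\lambda^{1/3}\big)\big\rceil,\qquad q=\big\lceil\exp\big((\log L)^{1/3}\lambda^{2/3}\big)\big\rceil .$$
Then $\log\Gamma=O((\log L)^{1/3}\lambda^{2/3})$ and $\lceil\log_kL\rceil=O((\log L)^{1/3}\lambda^{-1/3})$. Hence every node satisfies
$$B(v)\le\Psi S(v),\qquad\text{where }\ \Psi=\exp\big(O((\log L)^{2/3}\lambda^{1/3})\big). \tag{7}$$

It remains to remove the error, which we do by constructing a certificate. Al-Dhalaan and Ben-David (2026) give a conversion of this kind for recursively composed functions. Each evaluation below uses (7), amplified to error $1/(20L)$.

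Evaluate the root, call the result $b$, and start with the antichain $\mathcal A=\{s_0\}$. In each round, process every internal node $v\in\mathcal A$ as follows.

1. Walk down from $v$, always to a child with the most leaves, until a bottom gate is reached.
2. Evaluate the frontier of this path. If the results do not give $v$ the value $b$, abort.
3. Replace $v$ in $\mathcal A$ by a minimal set of frontier nodes, all with result $b$, that forces $v$ to equal $b$.

Each new node has at most half as many leaves as $v$. After at most $\log_2L$ rounds, $\mathcal A$ consists of leaves. Read them, output $b$ if they all equal $b$, and abort otherwise.

An output is always correct. Fewer than $2L$ nodes are evaluated, so the procedure aborts with probability at most $1/10$.

By minimality in Step 3, all members of $\mathcal A$ are sensitive at the input that equals $b$ below $\mathcal A$ and $1-b$ elsewhere. This holds whether or not the evaluations are correct. Lemma EC.3(a) gives $\sum_{v\in\mathcal A}S(v)\le10S(s_0)$. By Lemma EC.3(b) and (7), each round and the final reading have price $O(\Psi\log L)\,S(s_0)$. Restarting after an abort, we obtain
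$$R_c=O(\Psi\log^2L)\,S(s_0).$$
Together with (3), this gives $Q^{\rm thr}=\Omega(R_c/\Phi(L))$.

### EC.2.6. The Confidence Term in Theorem 2

Like Hu et al. (2026), we apply the polynomial method (Beals et al. 2001) to a truncated run. Let $P$ be a certificate of price $C_c$. We treat a 1-certificate, the other case being symmetric. Take the input that equals 1 exactly on $P$.

Fix $\ell\in P$, and write $w=w_\ell$ and $\theta_0=\pi/4+w/2$. Let the rotation angle $\theta$ of $U_\ell$ vary, and define
$$a(\theta)=\mathbb P_\theta(\text{output }1,\ N_\ell\le n).$$
Each record in this event contributes a trigonometric polynomial of degree at most $2n$. These polynomials form a finite-dimensional space, so their sum $a$ is also one. Since $0\le a\le1$, Bernstein's inequality gives $|a^{(r)}|\le(2n)^r$.

For $\theta\in[\theta_0-2w,\theta_0-w]$, the promise holds and the correct answer is 0. Thus $a(\theta)\le\delta$ on this interval. Interpolate $a$ at $m+1$ equally spaced points spanning the interval, or at one endpoint if $m=0$. The absolute values of the Lagrange coefficients at $\theta_0$ sum to at most $(4m)^m/m!\le(4e)^m$. The remainder formula gives
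$$a(\theta_0)\le(4e)^m\delta+\Big(\frac{4enw}{m+1}\Big)^{m+1}.$$

Choose $m=\lfloor\log(1/(8\delta))/\log(4e)\rfloor$ and $n=\lfloor(m+1)/(32ew)\rfloor$. Then $a(\theta_0)\le1/4$, so $\mathbb P_{\theta_0}(N_\ell>n)\ge1/2$. It follows that
$$\mathbb E_{\theta_0}[N_\ell]\ge\frac{n+1}{2}=\Omega\Big(\frac{\log(1/\delta)}{\Delta_\ell}\Big).$$
Summing over $P$ gives $Q^{\rm thr}=\Omega(C_c\log(1/\delta))$ and completes the proof of Theorem 2. ∎

### EC.2.7. Proof of Theorem 3

Split the root moves into two nonempty groups $G$ and $G'$. Let $\mathcal T_G$ be the tree that keeps only the moves in $G$, with the root contracted if $|G|=1$.

Given a thresholding instance on $\mathcal T_G$ with margins $2\epsilon$, supply known oracles of mean $1/2$ for all other leaves of $\mathcal T$. Every move in $G'$ then has value $1/2$. If $\mathcal T_G$ has value at least $1/2+2\epsilon$, all $\epsilon$-optimal moves lie in $G$. Otherwise its value is at most $1/2-2\epsilon$, and they all lie in $G'$. Hence
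$$Q(\mathcal T,\epsilon,\delta)\ge Q^{\rm thr}(\mathcal T_G,2\epsilon,\delta),$$
and likewise for $G'$.

We have $R(\mathcal T)\le R(\mathcal T_G)+R(\mathcal T_{G'})$, and the same inequality holds for $C$. Theorem 2 now gives the lower bound. The upper bound is Theorem 1. ∎

## EC.3. Proof of Theorem 4

The trees $\mathcal T_G$ and $\mathcal T_{G'}$ above are layered when $\mathcal T$ is. It therefore suffices to prove $Q^{\rm thr}=\Omega(R/((d+1)\Delta))$ for a layered tree of depth $d$ with common margin $\Delta$. We use the hard distribution of Saks and Wigderson (1986), and show that their recurrence survives weak quantum queries.

Complementing alternate levels turns the formula into a NAND tree. Let $a_h$ be the number of children of a node at height $h$. Evaluate children recursively in random order, stopping at the first 0. A node of height $h$ and value $t$ then costs at most $r_h^t$ in expectation, where
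$$r_0^0=r_0^1=1,\qquad r_h^0=a_hr_{h-1}^1,\qquad r_h^1=r_{h-1}^0+\tfrac{a_h-1}2\,r_{h-1}^1 .$$
Choose $b$ to maximize $r_d^b$, so that $R\le r_d^b$.

*The input.* Each internal node independently chooses a uniformly random child as its *carrier*. The root has value $b$. A carrier has the value opposite to that of its parent, and all other children have value 1. Let $j(v)$ be the leaf reached from $v$ by following carriers. With the carriers fixed, changing the value of $v$ changes only the leaf $j(v)$ in its subtree.

*Marking.* Put $\beta=1/(20(d+1))$ and $p=\min\{1,3\Delta/\beta\}$. Take a correct algorithm with finite expected cost. Mark each query independently with probability $p$, just before it is executed. A leaf is *hit* when a query to it is first marked, and a node $v$ is hit when $j(v)$ is.

Stop the run when a given leaf $j$ is hit. The expected number of executed queries to $j$ is then $\frac{1-p}p\,\mathbb P_x(j\text{ hit})$. By Lemma EC.1, the stopped runs on $x$ and $x^{\oplus j}$ satisfy
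$$\mathrm{TV}\le\beta\,\mathbb P_x(j\text{ hit}). \tag{8}$$
Since $j(s_0)$ is sensitive, the root is hit with probability at least $1-2\delta-\beta\ge1/2$.

*The recurrence.* Fix a node $v$ with $a=a_h$ children, and condition on all carriers except that of $v$. This determines the value of $v$ and the leaves $j(u)$ of its children $u$. Let $x^0$ be the input obtained by generating the subtree of $v$ with value 0 and leaving the rest unchanged. It does not depend on the carrier of $v$.

If $v$ has value 0, the input is $x^0$. The expected number of hit children, all of value 1, is then $a\,\mathbb P(v\text{ hit})$.

If $v$ has value 1, the input is $(x^0)^{\oplus j(v)}$. In the run stopped when $v$ is hit, let $Y$ indicate that $v$ is hit, and let $X\le a-1$ count the hit children other than the carrier. Consider first the run on $x^0$, whose full record is independent of the carrier. Given a full record that hits $m$ children, the conditional means are
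$$\mathbb E^0[Y]=\frac ma,\qquad \mathbb E^0[X]=\frac ma\cdot\frac{m-1}2+\frac{a-m}a\cdot m\ \ge\ \frac{a-1}2\cdot\frac ma .$$
Average over records, and apply (8) for each choice of carrier. For the true input, this gives
$$\mathbb E[X]\ge\tfrac{a-1}2(1-\beta)\,\mathbb E[Y]-(a-1)\beta\,\mathbb E[Y]=(1-3\beta)\tfrac{a-1}2\,\mathbb P(v\text{ hit}).$$

Let $A_h^t$ be the expected number of hit nodes of height $h$ and value $t$. The non-root nodes of value 0 are exactly the carriers of nodes of value 1. Summing over $v$ yields
$$A_{h-1}^0=A_h^1,\qquad A_{h-1}^1\ge a_hA_h^0+(1-3\beta)\tfrac{a_h-1}2A_h^1 .$$
Consequently $\sum_tA_{h-1}^tr_{h-1}^t\ge(1-3\beta)\sum_tA_h^tr_h^t$. Every hit leaf requires a marked query, so
$$p\,\mathbb E[\tau]\ge A_0^0+A_0^1\ge\tfrac12(1-3\beta)^dr_d^b\ge R/4 .$$
Since $p\le60(d+1)\Delta$, we conclude that $\mathbb E[\tau]\ge R/(240(d+1)\Delta)$. ∎
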